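\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of uniqueness and optimality for time-symmetric control problems with Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cruzeiro, Oliveira and Zambrini describe time-symmetric diffusions on random time intervals by two adjoint problems, in each of which a drift and a stopping time are optimized together. Their main theorem identifies the value functions with the unique viscosity solutions of two free-boundary problems, and gives the optimal strategies. We give a short proof of it, for Lipschitz data and for control sets containing the values of the proposed optimal drifts, as the original statement requires. Besides basic stochastic calculus, we use only the solvability of a linear heat equation in a box. Uniqueness is obtained among all continuous viscosity solutions, so the original uniform integrability condition can be dropped.

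\vspace{2mm}
\noindent{\bf AMS (2020) Subject Classifications.} Primary 93E20; secondary 60G40; 49L25; 35R35.
\end{abstract}

\section{Introduction}

In the early 1930s Schr\"odinger \cite{Sch} asked for the most likely evolution of Brownian particles observed at two fixed times, and Bernstein \cite{Ber} drew from this question a class of processes in which past and future play equal roles. Their variational theory was developed by Zambrini \cite{Zam}. They have since become a tool of optimal transport (cf.\ L\'eonard \cite{Leo}).

Cruzeiro, Oliveira and Zambrini \cite{COZ} let the two ends of the time interval be random. They minimize a forward and a backward action over drifts and stopping times. Their main result, Theorem 5.1 of \cite{COZ}, says that each value function is the only viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation with obstacle that satisfies a uniform integrability condition. It also says that it is optimal to use the gradient of the value function, with the appropriate sign, as a drift until the obstacle is reached.

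Their proof draws on the continuity of the value function and the dynamic programming principle for combined control and stopping (Krylov \cite{Kry}, Pham \cite{Pham}), on auxiliary control problems in bounded domains, and on the comparison theorem of Crandall, Ishii and Lions \cite{CIL}. Related problems with more general coefficients have been treated through reflected backward equations by Bayraktar and Yao \cite{BY} and by El Asri, Hamad\`ene and Oufdil \cite{EHO}. For pure stopping, Bayraktar and S\^irbu \cite{BS} replace dynamic programming by a stochastic Perron method. These three works also need a comparison theorem between two non-smooth functions. Cosso and Perelli \cite{CP} derive dynamic programming and the viscosity property directly, again for pure stopping.

Our aim is to prove the theorem of \cite{COZ} without this machinery. We assume that the data are Lipschitz and, in order to identify the value functions, that the proposed drifts are admissible. After an exponential change of unknown, a solution is constructed by backward induction on a time grid. Every continuous solution is classical away from the obstacle, so one solution can serve as a test function for another. The behaviour at infinity is then controlled by comparing the laws of exit of Brownian motion from a large cube, for different starting points. This last step needs no growth or integrability condition on the solutions.

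Several ingredients are well known. The change of unknown is that of Hopf and Cole, used in control theory by Fleming \cite{Fle} and with an obstacle by Kobylanski, Lepeltier, Quenez and Torres \cite{KLQT}. The resulting obstacle problem already appears in \cite{COZ}, after the proof of the theorem. Backward induction and its continuous-time limit are classical (Snell \cite{Sne}, Shiryaev \cite{Shi}), as is the use of smoothness off the contact set in obstacle problems. Our lower bound for the action is the Girsanov--Jensen argument found in Bou\'e and Dupuis \cite{BD}. Lemma \ref{exit} is a quantitative form of the uniqueness of nonnegative temperatures, due to Widder \cite{Wid} and extended to unbounded coefficients by Aronson and Besala \cite{AB}. What we need from these works is proved below.

Section 2 states the two problems and reduces them to one. A viscosity solution is constructed in Section 3, and Section 4 shows that it is the minimal action. Section 5 proves uniqueness and contains the complete theorem. Section 6 returns to the one dimensional example of \cite{COZ}.

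\section{The adjoint optimal control problems}\label{problems}

Let $I=[-T/2,T/2]$, let $\hbar>0$, and let $M,M^*\subset\R^n$ be nonempty compact sets. Let $W$ (resp., $W^*$) be a Brownian motion for an increasing filtration $\{\cP_s\}$ (resp., a backward Brownian motion for a decreasing filtration $\{\cF_s\}$), under the usual conditions. The following is in force throughout.

\begin{assumption}\label{lip}
The functions $V,S,S^*:\R^n\to\R$ are Lipschitz. We put $L=\Lip S+T\Lip V$ and $L^*=\Lip S^*+T\Lip V$.
\end{assumption}

A forward strategy from $(t,x)$ consists of a Borel drift $b$ with values in $M$, a $\cP$-stopping time $\tau\in[t,T/2]$, and an adapted solution, up to time $\tau$, of
\[
dZ_s=b(s,Z_s)\,ds+\hbar^{1/2}dW_s,\qquad Z_t=x.
\]
A backward strategy consists of a Borel drift $b^*$ with values in $M^*$, an $\cF$-stopping time $\tau^*\in[-T/2,t]$, and an $\cF$-adapted solution of
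\[
Z_s=x-\int_s^t b^*(r,Z_r)\,dr-\hbar^{1/2}(W^*_t-W^*_s),\qquad \tau^*\le s\le t.
\]
The value functions $U(t,x)$ and $U^*(t,x)$ are the infima of the actions
\begin{align*}
J_{t,x}(b,\tau)&=E\Big[\int_t^{\tau}\Big(\tfrac12|b(s,Z_s)|^2+V(Z_s)\Big)ds+S(Z_\tau)\Big],\\
J^*_{t,x}(b^*,\tau^*)&=E\Big[\int_{\tau^*}^{t}\Big(\tfrac12|b^*(s,Z_s)|^2+V(Z_s)\Big)ds+S^*(Z_{\tau^*})\Big].
\end{align*}
Write $\cH v=-\partial_tv+\frac12|\nabla v|^2-\frac\hbar2\Delta v-V$, and let $\cH^*$ be the same operator with $+\partial_t$. The HJB problems are
\begin{align}
\max\{\cH v,\,v-S\}&=0\ \text{ for }t<T/2,& v(T/2,\cdot)&=S,\label{HJB}\\
\max\{\cH^* v^*,\,v^*-S^*\}&=0\ \text{ for }t>-T/2,& v^*(-T/2,\cdot)&=S^*.\label{HJB*}
\end{align}
We say that $\psi$ touches $v$ from above (resp., below) at a point if $v-\psi$ vanishes and has a local maximum (resp., minimum) there.

\begin{defi}
A continuous function $v:I\times\R^n\to\R$ is a viscosity solution of \eqref{HJB} if $v(T/2,\cdot)=S$ and $\max\{\cH\psi,v-S\}\le0$ (resp., $\ge0$) at every point with $t<T/2$ where a $C^2$ function $\psi$ touches $v$ from above (resp., below). The definition for \eqref{HJB*} is symmetric.
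\end{defi}

Two conventions of \cite{COZ} should be made explicit. First, solutions are continuous. This is used in the proof of Lemma 4.2 there, and without it the boundary condition would impose nothing on the other values of $v$. Second, the drifts $-\nabla U$ and $\nabla U^*$, which are asserted to be optimal, must take their values in $M$ and $M^*$. We shall ask nothing more of these sets, and balls of radii $L$ and $L^*$ about the origin always suffice. The lower bound on $V$ assumed in \cite{COZ} will not be needed.

It is enough to study the forward problem. Indeed, reverse the paths in time and put
\begin{equation}\label{reverse}
\cP_s=\cF_{-s},\quad W_s=W^*_{-s},\quad b(s,\cdot)=-b^*(-s,\cdot),\quad \tau=-\tau^*.
\end{equation}
The backward problem from $(t,x)$ becomes the forward problem from $(-t,x)$ with data $S^*$ and $-M^*$, and $v(t,x)=v^*(-t,x)$ turns \eqref{HJB*} into the corresponding problem \eqref{HJB}. Moreover, $\hbar$ is removed by dividing $Z$ and $b$ by $\hbar^{1/2}$ and replacing each of $f=v,V,S$ by $\hbar^{-1}f(\hbar^{1/2}\,\cdot)$ in the space variable. Thus, except in the statement of Theorem \ref{main} and in Section \ref{example}, we take $\hbar=1$ and translate $I$ to $[0,T]$.

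\section{Optimal stopping and viscosity solutions}

Put $g=e^{-S}$ and $\cA=-\partial_t-\frac12\Delta+V$, so that
\begin{equation}\label{HC}
\cA e^{-\psi}=-e^{-\psi}\,\cH\psi .
\end{equation}
A \emph{classical solution} is a $C^{1,2}$ function $h$ with $\cA h=0$. A continuous function $f$ is a \emph{supersolution} in a set if $\cA\varphi\ge0$ at every point of that set where a $C^2$ function $\varphi$ touches $f$ from below. As usual, $C^{1,2}$ test functions are then allowed at interior points: make the contact strict by subtracting the fourth power of the distance, mollify, and pass to the limit along the nearby contact points.

\begin{lemma}\label{linear}
A continuous function $v$ is a viscosity solution of \eqref{HJB} if and only if $\zeta=e^{-v}$ has the following properties:
\begin{itemize}
\item[(a)] $\zeta\ge g$, with equality at time $T$;
\item[(b)] $\zeta$ is a supersolution in $[0,T)\times\R^n$;
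\item[(c)] $-\zeta$ is a supersolution in $\{\zeta>g\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The points where $v$ is touched from above are dense, as one sees by maximizing $v-k|\cdot-z|^2$ near an interior point $z$ and letting $k\to\infty$. Hence a viscosity solution satisfies $v\le S$ everywhere. The rest is \eqref{HC} applied to the test functions.
\end{proof}

Under $E_{t,x}$, let $X$ be a Brownian motion for some filtration, started from $x$ at time $t$, and put
\[
D_s=\exp\Big(-\int_t^sV(X_r)\,dr\Big),\qquad G_s=D_s\,g(X_s).
\]
A \emph{box} is a set $Q=[t_0,t_1)\times\Lambda$, where $0\le t_0<t_1\le T$ and $\Lambda$ is an open cube. We write $\partial Q=\overline Q\setminus Q$, and $\theta$ for the exit time of $(s,X_s)$ from $Q$.

We quote one fact about partial differential equations (Friedman \cite[Chapter 3, Section 4]{Fri}): for every $f\in C(\partial Q)$ there is a classical solution in $Q$ which is continuous on $\overline Q$ and equals $f$ on $\partial Q$. It applies because $V$ is Lipschitz and a cube has an exterior ball at each boundary point. By It\^o's formula, this solution is
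\[
P_Qf(t,x):=E_{t,x}\big[D_\theta f(\theta,X_\theta)\big].
\]

Our candidate for the value function is
\begin{equation}\label{eta}
u=-\log\eta,\qquad \eta(t,x)=\sup_{t\le\tau\le T}E_{t,x}[G_\tau],
\end{equation}
the supremum being over stopping times. Let $\cC=\{u<S\}=\{\eta>g\}$.

\begin{prop}\label{existence}
The function $u$ does not depend on the filtered probability space carrying $X$. It is a viscosity solution of \eqref{HJB}, it is $L$-Lipschitz in $x$, and in $\cC$ it is of class $C^{1,2}$ with $\cH u=0$.
\end{prop}

\begin{proof}
With $X_{t+s}=x+B_s$, we have
\[
G_{t+s}=\exp\Big(-\int_0^sV(x+B_r)\,dr-S(x+B_s)\Big).
\]
This is continuous in $(s,x)$ and bounded by the integrable variable $C\exp(C|x|+C\max_{[0,T]}|B|)$, for some constant $C$. The exponent is $L$-Lipschitz in $x$, hence so is $u$. Property (a) is clear for $\eta$. By dominated convergence,
\[
\delta_k(t,x):=E_{t,x}\Big[\max_{|r-s|\le T/k}|G_r-G_s|\Big]\longrightarrow0\quad\text{locally uniformly.}
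\]

\textbf{(i) Stopping on a grid.} Let $r_j=jT/k$. Define $\eta_k(T,\cdot)=g$ and, for $j=k,\dots,1$,
\[
\eta_k(t,x)=E_{t,x}\big[D_{r_j}\,(\eta_k\vee g)(r_j,X_{r_j})\big],\qquad r_{j-1}\le t<r_j .
\]
By induction and dominated convergence, $\eta_k$ grows at most exponentially in $x$, is continuous on each of these strips, and tends to $(\eta_k\vee g)(r_j,\cdot)$ locally uniformly as $t\uparrow r_j$. The Markov property, applied on each strip, shows that
\[
N_s=D_s\,\eta_k(s,X_s)+\sum_{t<r_j\le s}D_{r_j}\,(g-\eta_k)^+(r_j,X_{r_j})
\]
is a continuous martingale, with $N_t=\eta_k(t,x)$.

Let $t<T$. If the values of a stopping time $\tau$ are grid times later than $t$, then $N_\tau\ge G_\tau$. Equality holds for the first such time at which $\eta_k\le g$. So $\eta_k(t,x)$ is the maximum of $E_{t,x}[G_\tau]$ over these stopping times. Rounding an arbitrary stopping time up to one of them gives
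\[
\eta_k\le\eta\le\eta_k+\delta_k .
\]
Thus $\eta_k\to\eta$ locally uniformly, and $\eta$, like $\eta_k$, does not depend on the space. The function $\eta_k$ can be discontinuous only at grid times in $(0,T)$, and no such time is shared by the grids of orders $k$ and $k+1$. Hence at each point infinitely many $\eta_k$ are continuous, and so is $\eta$.

\textbf{(ii) The equation.} For a box $Q\ni(t,x)$, the identity $N_t=E_{t,x}[N_\theta]$ gives $\eta_k(t,x)\ge E_{t,x}[D_\theta\eta_k(\theta,X_\theta)]$, with equality if $\eta_k\ge g$ on $\overline Q$. Letting $k\to\infty$, we obtain
\begin{equation}\label{mean}
\eta\ge P_Q\eta\ \text{ in }Q,\qquad\text{with equality if }\overline Q\subset\cC .
\end{equation}
So $\eta$ is a classical solution in $\cC$, which gives (c) and, by \eqref{HC}, $\cH u=0$ there. If (b) failed, some $\varphi$ would touch $\eta$ from below at a point $(t,x)$ with $\cA\varphi(t,x)<0$. For a small box containing this point, It\^o's formula would give $\eta=\varphi<P_Q\varphi\le P_Q\eta$ at $(t,x)$, against \eqref{mean}. Lemma \ref{linear} completes the proof.
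\end{proof}

\section{Characterization of the optimal strategy}

Define
\[
\hat b=-\nabla u\ \text{ in }\cC,\qquad \hat\tau=\inf\{s\ge t:\ u(s,Z_s)\ge S(Z_s)\}.
\]
Outside $\cC$ the drift is never used, and we set it equal to a fixed point of $M$.

\begin{prop}\label{verification}
Every forward strategy satisfies $J_{t,x}(b,\tau)\ge u(t,x)$. The equation with drift $\hat b$ has a unique strong solution up to $\hat\tau$, and $J_{t,x}(\hat b,\hat\tau)=u(t,x)$.
\end{prop}

\begin{proof}
\textbf{(i) Lower bound.} Let $\beta_s=b(s,Z_s)1_{\{s<\tau\}}$, and let $Y$ be the random variable inside the expectation defining $J_{t,x}(b,\tau)$. The process $X_s=x+\int_t^s\beta_r\,dr+W_s-W_t$ equals $Z$ up to time $\tau$. Since $\beta$ is bounded, Girsanov's theorem makes $X$ a Brownian motion under the probability with density $\exp(-\int_t^T\beta\cdot dW-\frac12\int_t^T|\beta|^2ds)$. Using \eqref{eta} under that probability, and then Jensen's inequality, we get
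\[
\eta(t,x)\ge E\Big[\exp\Big(-Y-\int_t^T\beta\cdot dW\Big)\Big]\ge e^{-E[Y]}.
\]

\textbf{(ii) Equality.} If $(t,x)\notin\cC$, then $\hat\tau=t$ and the claim is immediate. In $\cC$ the drift $\hat b$ is bounded by $L$ and locally Lipschitz in $x$. So from $(t,x)\in\cC$ there is a unique strong solution until $(s,Z_s)$ has left every compact subset of $\cC$. The drift being bounded, the path has a limit at that time. This limit lies outside $\cC$, so the time is $\hat\tau$. For $s<\hat\tau$, It\^o's formula and $\cH u=0$ give
\[
u(s,Z_s)+\int_t^s\Big(\tfrac12|\hat b(r,Z_r)|^2+V(Z_r)\Big)dr=u(t,x)-\int_t^s\hat b(r,Z_r)\cdot dW_r .
\]
Let $s\uparrow\hat\tau$, use $u(\hat\tau,Z_{\hat\tau})=S(Z_{\hat\tau})$, and take expectations.
\end{proof}

\section{Uniqueness and the main theorem}

We need two facts about $\cA$. The first is the elementary maximum principle.

\begin{lemma}\label{maximum}
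Let $Q=[t_0,t_1)\times\Lambda$ be a box and let $f,h\in C(\overline Q)$. Suppose that $f$ is a supersolution in the interior of $Q$, and that $h$ is a classical solution near each interior point where $h>f$. If $h\le f$ on $\partial Q$, then $h\le f$ on $\overline Q$.
\end{lemma}

\begin{proof}
Let $\lambda=\sup_\Lambda|V|$ and $w(t)=e^{-\lambda t}/(t-t_0)$, so that $\cA w>0$ in the interior of $Q$. The function $(h-f)/w$ extends continuously by $0$ to $t=t_0$ and is nonpositive on $\partial Q$. If the conclusion fails, it has a maximum $m>0$ at an interior point. There $h-mw$ touches $f$ from below, while $\cA(h-mw)=-m\cA w<0$. This is a contradiction.
\end{proof}

The second says that nonnegative data on the sides of a large box are felt much less at its centre than at a fixed distance from it.

\begin{lemma}\label{exit}
There is $a>0$ with the following property. Fix $(t,x)\in[0,T)\times\R^n$ and let $Q=[0,T)\times(x+(-R,R)^n)$. For all large $R$, every nonnegative $f\in C(\partial Q)$ vanishing at time $T$ satisfies
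\[
P_Qf(t,x)\le e^{-R}\sum_{\nu}P_Qf(t,x+a\nu),
\]
where $\nu$ runs over the $2n$ outer unit normals of the cube.
\end{lemma}

\begin{proof}
Take $c=1+\sqrt n\Lip V$ and $a=2T(2cT+1)$. For a real Brownian motion started at $\alpha\in\{0,a\}$, let $\mu_\alpha$ be the law of the exit time from $(-R,R)$, restricted to the event of exit at $R$. The time needed to reach a level at distance $r$ has density $\ell_r(s)=r(2\pi s^3)^{-1/2}e^{-r^2/(2s)}$. By the strong Markov property, the time needed to go from $a$ to $-R$ and then to $R$ has density $\ell_{3R+a}$. Therefore
\[
\mu_0(ds)\le\ell_R(s)\,ds,\qquad \mu_a(ds)\ge\big(\ell_{R-a}(s)-\ell_{3R+a}(s)\big)\,ds .
\]
For large $R$ and all $s\in(0,T]$ we have $\ell_{3R+a}(s)\le\ell_R(s)$, because $\ell_r(s)$ decreases in $r\ge\sqrt T$, and also
\[
\frac{\ell_{R-a}(s)}{\ell_R(s)}\ge\Big(1-\frac aR\Big)e^{a(2R-a)/(2T)}\ge1+e^{aR/(2T)} .
\]
Hence $\mu_0\le e^{-aR/(2T)}\mu_a$ on $(0,T]$.

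Let $F=f(\theta,X_\theta)$, and let $A_\nu$ be the event that $X$ leaves the cube before time $T$ through the face with normal $\nu$. The component of $X$ along $\nu$ is independent of the other components. So
\[
E_{t,x+\alpha\nu}[F1_{A_\nu}]=\int_0^{T-t}\Phi_\nu(s)\,\mu_\alpha(ds),
\]
where $\Phi_\nu\ge0$ is an expectation over the other components and does not depend on $\alpha$. Since $F=0$ outside $\bigcup_\nu A_\nu$, summing over the faces gives
\[
E_{t,x}[F]\le e^{-aR/(2T)}\sum_\nu E_{t,x+a\nu}[F].
\]
Finally, $|V|\le cR$ on the cube once $R\ge|V(x)|$, and then $e^{-cTR}\le D_\theta\le e^{cTR}$. Inserting $D_\theta$ on both sides costs a factor $e^{2cTR}$, and $2cT-a/(2T)=-1$.
\end{proof}

We state the result for the original interval $I$ and any $\hbar>0$. It contains Theorem 5.1 of \cite{COZ}.

\begin{teo}\label{main}
Under Assumption \ref{lip} the following statements hold.
\begin{itemize}
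\item[1)] Problem \eqref{HJB} has exactly one continuous viscosity solution $u$. It is $L$-Lipschitz in $x$ and of class $C^{1,2}$ in $\cC=\{u<S\}$, and the family $\{u(\tau,Z_\tau)\}_\tau$ is uniformly integrable for every bounded drift. Suppose that $M$ contains the values of $-\nabla u$ on $\cC$, as it does if $M\supset\{|p|\le L\}$. Then $U=u$, and an optimal strategy is
\[
\hat b=-\nabla U\ \text{ in }\cC,\qquad\hat\tau=\inf\{s\ge t:\ U(s,Z_s)\ge S(Z_s)\}.
\]
\item[2)] Problem \eqref{HJB*} has exactly one continuous viscosity solution $u^*$. It is $L^*$-Lipschitz in $x$ and of class $C^{1,2}$ in $\cC^*=\{u^*<S^*\}$, and the family $\{u^*(\tau^*,Z_{\tau^*})\}_{\tau^*}$ is uniformly integrable for every bounded backward drift. Suppose that $M^*$ contains the values of $\nabla u^*$ on $\cC^*$, as it does if $M^*\supset\{|p|\le L^*\}$. Then $U^*=u^*$, and an optimal strategy is
\[
\hat b^*=\nabla U^*\ \text{ in }\cC^*,\qquad\hat\tau^*=\sup\{s\le t:\ U^*(s,Z_s)\ge S^*(Z_s)\}.
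\]
\end{itemize}
\end{teo}

\begin{proof}
By Section \ref{problems}, it suffices to prove 1) on $[0,T]$ with $\hbar=1$. Proposition \ref{existence} gives existence and regularity, and Proposition \ref{verification} gives $U=u$ and the optimal strategy. Uniform integrability follows from the integrable bound
\[
|u(\tau,Z_\tau)|\le\max_s|u(s,0)|+L\max_s|Z_s| .
\]
By Lemma \ref{linear}, it remains to show that two continuous functions $\zeta,\zeta'$ satisfying (a)--(c) coincide.

\textbf{(i) Regularity off the obstacle.} If $Q$ is a box with $\overline Q\subset\{\zeta>g\}$, both $\zeta$ and $-\zeta$ are supersolutions in $Q$. Comparing them with $P_Q\zeta$ and $-P_Q\zeta$ by Lemma \ref{maximum} gives $\zeta=P_Q\zeta$. Thus $\zeta$ is a classical solution in $\{\zeta>g\}$.

\textbf{(ii) Comparison.} Fix $(t,x)$ with $t<T$, take $Q$ as in Lemma \ref{exit}, and let $h=P_Q\big[(\zeta-\zeta')^+\big]\ge0$. The inequalities
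\[
h\le\zeta\qquad\text{and}\qquad\zeta-h\le\zeta'
\]
hold on $\partial Q$, and Lemma \ref{maximum} extends them to $\overline Q$. For the second one, note that $\zeta-h>\zeta'$ forces $\zeta>g$, so that $\zeta-h$ is a classical solution near such an interior point, by (i). Since $\zeta=\zeta'$ at time $T$, Lemma \ref{exit} now yields
\[
(\zeta-\zeta')(t,x)\le h(t,x)\le e^{-R}\sum_\nu h(t,x+a\nu)\le e^{-R}\sum_\nu\zeta(t,x+a\nu).
\]
The last sum does not depend on $R$. Letting $R\to\infty$ gives $\zeta\le\zeta'$, and by symmetry $\zeta=\zeta'$.
\end{proof}

\section{Example}\label{example}

Take $n=1$, $V=0$, $S(x)=|x|$ and $S^*(x)=\log(1+|x|)$, as in \cite[Section 7]{COZ}, so that $L=L^*=1$. Formula \eqref{eta} determines the free boundaries directly.

Let $X_s=x+\hbar^{1/2}(W_s-W_t)$, and let $\sigma$ be the minimum of $T/2$ and the first zero of $X$. The function $g(x)=e^{-|x|/\hbar}$ is largest at $0$, so $g(X_\tau)\le g(X_{\tau\wedge\sigma})$ for every $\tau$. It is strictly convex on each half-line, so $g(X_{s\wedge\sigma})$ is a bounded submartingale, with strictly increasing mean if $x\neq0$. Hence
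\[
u(t,x)=-\hbar\log E\big[e^{-|X_\sigma|/\hbar}\big],\qquad \cC=\{t<T/2,\ x\ne0\}.
\]
The same argument for $(1+|x|)^{-1/\hbar}$, together with \eqref{reverse}, gives $\cC^*=\{t>-T/2,\ x\neq0\}$. If $M$ and $M^*$ contain $[-1,1]$, both optimal processes therefore run until they reach the origin or the end of the time interval, in agreement with \cite{COZ}.

The example also shows that a condition on the control sets cannot be omitted. If $M=\{0\}$, then $|Z|$ is a submartingale and $U(t,x)=|x|$, which differs from $u$ throughout $\cC$.

\end{document}
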